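# Gaussian Light Closes Half of the Direct-Detection Gap on the Pure-Loss Bosonic Wiretap Channel at Low Photon Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the pure-loss bosonic wiretap channel of transmissivity $\eta\in(1/2,1)$ with a receiver that counts photons without dark counts, as the mean photon number $\mathcal E$ tends to zero. Laser light then falls short of the secrecy capacity by about $(2\eta-1)\mathcal E\ln\ln(1/\mathcal E)$. We show that weakly squeezed pulses, with pulse-position modulation and Reed-Solomon codes, recover half of this loss. We then prove that no mixture of Gaussian states recovers more, even if the states are entangled over the whole block. We determine the secrecy capacity for Gaussian inputs up to $o(\mathcal E)$. Its third term is attained by photon pairs whose pairing carries information, and cannot be attained by product Gaussian states.

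## I. Introduction

On a wiretap channel [1], [2], Alice sends a message that Bob must decode and that an eavesdropper, Eve, must not learn. In the pure-loss bosonic version, a fraction $\eta>1/2$ of Alice's light goes to Bob and the rest to Eve. Let Alice spend $\mathcal E$ photons per channel use, and put $L=\ln(1/\mathcal E)$. For small $\mathcal E$, the secrecy capacity is $(2\eta-1)\mathcal E[L+O(1)]$ [3], [4].

Hänggi, Méndez Veiga, and Wang [5] reach the dominant term with lasers, pulse-position modulation (PPM), and direct detection. They name three resources that their scheme avoids: number states, squeezing, and collective measurements. The first and the third each suffice for the full capacity. We ask how far the scheme can be improved with the second.

The obstacle lies in the second-order term. Without an eavesdropper, Wang and Wornell [6] showed that coherent states and direct detection yield $L-\ln L+O(1)$ nats per received photon. The same loss of $\ln L$ appears in key distribution [7], and it persists for the coherent-feedback receivers of [8]. A bright pulse wastes energy by delivering several photons to one position. A dim pulse usually delivers none, and the random pattern of these erasures carries no information.

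Squeezing can suppress the two-photon component of a pulse [9], [10]. This effect has been proposed for quantum key distribution [11], and sub-Poissonian pulses were considered for direct-detection communication in [12]. Two-mode squeezing offers something else: one detected photon can announce another, which makes the erasure pattern partly predictable. It is not clear in advance whether combining these effects over many modes could remove the loss altogether.

We show that it cannot. For Gaussian states and noiseless photon counting, the loss drops from $\ln L$ to exactly $\frac12\ln L$, and we find the constant that follows. The result also covers an eavesdropper who collects only part of the lost light, or none of it. In the last case it gives the ordinary capacity of the lossy channel for Gaussian inputs and direct detection. We know of no earlier determination of these terms, with or without secrecy.

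## II. Setup and Background

In each channel use, a passive network with vacuum in its other ports passes a fraction $\eta$ of Alice's light to Bob and a fraction $\zeta$ to Eve. We fix
$$0\le\zeta<\eta<1,\qquad \sigma:=\eta+\zeta\le1 .$$
The model of [5] is $\sigma=1$, and $\zeta=0$ is communication without secrecy. Information is measured in nats.

Given a uniform message $M$, Alice uses private randomness to choose a label $X$ and sends an $n$-mode Gaussian state $\rho_X$. On average she sends at most $n\mathcal E$ photons. Bob counts the photons in each mode and decodes from the counts. Eve keeps her whole quantum state. A rate is *achievable* if, as $n\to\infty$, Bob's error probability and
$$\Delta=\tfrac12\|\rho_{M,\mathrm{Eve}}-\rho_M\otimes\rho_{\mathrm{Eve}}\|_1$$
both vanish. Let $C_{\rm G}$ be the supremum of achievable rates. Let $C_{\rm P}$ be the supremum when every $\rho_x$ is a product of one-mode Gaussian states.

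For comparison, when $\sigma=1$ the unrestricted secrecy capacity is $g(\eta\mathcal E)-g(\zeta\mathcal E)$, where $g(x)=(1+x)\ln(1+x)-x\ln x$ [4]. Geometrically distributed number states with photon counting attain it. So do Gaussian-distributed coherent states with collective measurements.

Define
$$\omega=\eta^2+\eta\zeta+\zeta^2,\qquad \theta=\tfrac23(3\sigma-\omega),\qquad c_1=-\tfrac12\ln(2e\theta),$$
and, for $\sigma=1$,
$$c_2=-\tfrac12\ln2-\frac{\eta\zeta}{\eta-\zeta}\ln\frac\eta\zeta .$$
Since $\omega\le\sigma^2\le\sigma$, we have $\theta\ge4\sigma/3$. The logarithmic mean exceeds the geometric mean, so $\frac{\eta\zeta}{\eta-\zeta}\ln\frac\eta\zeta\le\sqrt{\eta\zeta}<\frac12$. Hence $c_2>-\frac12\ln(2e)>c_1$ when $\sigma=1$.

**Theorem.** *Fix $\eta$ and $\zeta$ as above. As $\mathcal E\downarrow0$,*
$$C_{\rm P}=(\eta-\zeta)\,\mathcal E\left[L-\tfrac12\ln L+c_1+o(1)\right].\tag{1}$$
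*If $\sigma<1$, then $C_{\rm G}$ has the same expansion. If $\sigma=1$, then*
$$C_{\rm G}=(2\eta-1)\,\mathcal E\left[L-\tfrac12\ln L+c_2+o(1)\right].\tag{2}$$
*These rates are achievable with a detector that does not resolve photon number.*

The benchmark for coherent states is the wiretap analogue of [6],
$$(\eta-\zeta)\,\mathcal E\,[L-\ln L+O(1)],\tag{3}$$
which we verify at the end of Section VI. We use the following standard facts.

*Gaussian states* [13]. Every Gaussian state is a mixture of pure Gaussian states. Every pure one is obtained from independent squeezed vacua by a passive interferometer and displacements. Moments obey Wick's theorem. A one-mode Gaussian state is specified by
$$\alpha=\langle\hat a\rangle,\qquad \nu=\langle\hat a^\dagger\hat a\rangle-|\alpha|^2,\qquad m=\langle\hat a^2\rangle-\alpha^2,$$
where $|m|^2\le\nu(\nu+1)$. Its mean photon number is $a=|\alpha|^2+\nu$.

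*Wiretap coding* [2], [14]. On a memoryless classical wiretap channel with finite alphabets, every rate below $I(X;Y)-I(X;Z)$ is achievable with vanishing error probability and vanishing $I(M;Z^n)$. Pinsker's inequality then gives $\Delta\to0$.

This remains true when $Z$ is a vector of photon counts. Replace $Z$ by $X$ whenever the total count exceeds a threshold. This strengthens Eve and makes her alphabet finite, and the increase in $I(X;Z)$ vanishes as the threshold grows.

## III. The Schemes

Both schemes divide the channel uses into PPM frames of length $b$. One position in each frame holds a pulse of mean photon number $a=b\mathcal E$, and the others hold vacuum. Bob records the position of a click, or an erasure.

As is customary in quantum key distribution, Alice gives every pulse an independent, uniform, private phase. Averaged over these phases, her state is diagonal in the number basis, and so is Eve's. Eve's quantum state is therefore equivalent to her vector of photon counts.

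*Scheme 1: antibunched pulses.* For $0<\gamma<1$, the pulse is the displaced squeezed state
$$|\psi_\gamma\rangle\propto\exp\!\left(\gamma\hat a^\dagger-\tfrac12\gamma^2\hat a^{\dagger2}\right)|0\rangle
=|0\rangle+\gamma|1\rangle-\sqrt{2/3}\,\gamma^3|3\rangle+\cdots .\tag{4}$$
Its two-photon amplitude is zero, by the interference described in [10]. One input letter is the position of the pulse in one frame.

*Scheme 2: pairs with a modulated pairing.* One input letter occupies $K$ signal frames and $K$ idler frames. It consists of the $2K$ pulse positions and a permutation $\pi$ of $\{1,\dots,K\}$. The pulses in signal frame $j$ and idler frame $\pi(j)$ are the two arms of the two-mode squeezed vacuum
$$\sum_{k\ge0}\sqrt{\frac{a^k}{(1+a)^{k+1}}}\;|k,k\rangle .$$
Unlike in the key-distribution model with a pair source in [7], both arms enter the channel. Paired frames tend to click together, so the erasure pattern carries information about $\pi$.

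## IV. Choice of Parameters and Asymptotic Analysis

Let $N$ be the photon number of one pulse. The probability that at least one photon survives transmissivity $t$ is $p(t)=\mathbb E[1-(1-t)^N]$. We use uniformly distributed input letters.

*Scheme 1.* The number of photons that Bob or Eve receives in a frame is independent of the pulse position. The achievable rate per channel use is therefore
$$R_1=\frac{p(\eta)-p(\zeta)}{b}\,\ln b .\tag{5}$$
By (4), $a=\gamma^2+O(\gamma^4)$, $\Pr(N=2)=0$, $\Pr(N=3)=\frac23a^3+O(a^4)$, and $\mathbb E[N;N\ge4]=O(a^4)$. Thus $p(t)=ta-\frac23(3t^2-t^3)a^3+O(a^4)$, and
$$R_1=(\eta-\zeta)\,\mathcal E\,\big(1-\theta a^2+O(a^3)\big)(L+\ln a).$$
Let $b$ be the smallest prime above $(2\theta L)^{-1/2}/\mathcal E$, and choose $\gamma$ so that $a=b\mathcal E$. By the prime number theorem, $\theta a^2L\to\frac12$. This gives the right-hand side of (1).

*Scheme 2, for $\sigma=1$.* Let $(U,V)$ be Bob's click indicators for one pair of pulses, and let $(U',V')$ be Eve's counts. Write $U^K$ and $V^K$ for Bob's patterns on the signal and idler frames. The positions are independent of $\pi$ and of the patterns, so
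$$I(X;Y)=2Kp(\eta)\ln b+H(U^K,V^K)-KH(U,V).$$
Each of $U^K$ and $V^K$ is i.i.d. Since $\pi$ is uniform, $V^K$ is uniformly distributed given $U^K$ and its own Hamming weight. The weight takes $K+1$ values, so
$$H(V^K\mid U^K)\ge KH(V)-\ln(K+1).$$
It follows that
$$I(X;Y)\ge2Kp(\eta)\ln b+KI(U;V)-\ln(K+1).$$
For Eve, the same decomposition and subadditivity of entropy give
$$I(X;Z)\le2Kp(\zeta)\ln b+KI(U';V').$$
Letting $K\to\infty$, we can approach
$$R_2=\frac1b\Big[\big(p(\eta)-p(\zeta)\big)\ln b+\tfrac12\big(I(U;V)-I(U';V')\big)\Big].\tag{6}$$

Here $p(t)=ta/(1+ta)$, so $p(\eta)-p(\zeta)=(\eta-\zeta)\,a\,(1-a+O(a^2))$. At transmissivity $t$, the outcome $(1,1)$ has probability $t^2a+O(a^2)$. The outcomes $(1,0)$ and $(0,1)$ each have probability $t(1-t)a+O(a^2)$. Larger counts have geometric tails and contribute $O(a^2\ln(1/a))$ to the entropies. For clicks and for counts alike, the mutual information between the two arms is therefore
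$$a\Big[t^2\ln\frac ea+2t(1-t)\ln(1-t)\Big]+O\Big(a^2\ln\frac1a\Big).$$
Take $b=\lceil1/(2L\mathcal E)\rceil$, so that $aL\to\frac12$. Substituting $t=\eta$ and $t=\zeta=1-\eta$ into (6) gives
$$\frac{R_2}{(\eta-\zeta)\mathcal E}=L-aL+\tfrac12\ln a+\tfrac12-\frac{\eta\zeta}{\eta-\zeta}\ln\frac\eta\zeta+o(1),$$
which is the bracket in (2).

In both schemes the squeezing parameter is $O(L^{-1/2})$, so it vanishes in the limit.

## V. Finite Block Length Analysis

Scheme 1 reaches the expansion (1) with an explicit code on $b(b-1)$ channel uses, the same format as in [5]. We use coset coding [15] with Reed-Solomon codes, as in secret sharing [16]. Put
$$k=\big\lfloor(b-1)(p(\eta)-L^{-2})\big\rfloor,\qquad k'=\big\lceil(b-1)(p(\zeta)+L^{-2})\big\rceil .$$
For small $\mathcal E$ we have $k'<k$. Alice forms a polynomial of degree less than $k$ over $\mathrm{GF}(b)$. Its $k'$ lowest coefficients are uniformly random, and the others are the message. Its values at the $b-1$ nonzero field elements are the pulse positions.

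*Probability of error.* Bob can interpolate the polynomial whenever at least $k$ frames click.

*Secrecy.* The number of photons that Eve receives in each frame is independent of the polynomial. If she receives photons in at most $k'$ frames, the positions she sees are uniform and independent, whatever the message.

By Hoeffding's inequality, both the error probability and $\Delta$ are at most
$$\exp\big(-2(b-1)L^{-4}\big)=\exp\big(-\mathcal E^{-1+o(1)}\big).$$
The rate is $R_1-O(\mathcal EL^{-1/2})$. Encoding and decoding take time polynomial in the block length.

## VI. The Converse

We first bound the rate by a sum of one term per mode. We then limit the two effects that squeezing can have on such a term: suppressing multiphoton events, and announcing photons through the other modes. Throughout, $s=1-t$, and $\operatorname{av}$ denotes the average over $t\in[\zeta,\eta]$. Thus $\operatorname{av}t=\sigma/2$ and $\operatorname{av}t^2=\omega/3$. Constants may depend on $\eta$ and $\zeta$ only.

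### A. Reduction to one term per mode

By enlarging $X$, we may assume that each $\rho_x$ is pure. Product states remain product states under this step.

Let $\mathbf N$ be the vector of photon numbers of $\rho_X$. Give each photon an independent uniform mark in $[0,1]$, and let $\mathbf Y_t$ count, in each mode, the photons with mark at most $t$. Given $X$, Bob's counts have the law of $\mathbf Y_\eta$. If Eve counts photons, hers have the law of $\mathbf Y_\zeta$.

Fano's inequality and continuity of the conditional entropy show that an achievable rate $R$ satisfies $nR\le I(M;\mathbf Y_\eta)-I(M;\mathbf Y_\zeta)+o(n)$. Since $M-X-\mathbf Y_\eta-\mathbf Y_\zeta$ is a Markov chain,
$$nR\le I(X;\mathbf Y_\eta)-I(X;\mathbf Y_\zeta)+o(n).$$

Let $P_t$ be the law of $\mathbf Y_t$ given $X$, and let $\bar P_t$ be its average over $X$. Put $\kappa=1/L$. As in [17], we compare with a negative binomial law,
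$$Q_t(\mathbf y)=\prod_{i=1}^n\frac{t^{y_i}}{y_i!}\,\frac{\prod_{j=0}^{y_i-1}(\mathcal E+\kappa j)}{(1+\kappa t)^{y_i+\mathcal E/\kappa}} .$$
We have $\mathbb E_XD(P_t\|Q_t)=I(X;\mathbf Y_t)+D(\bar P_t\|Q_t)$, and all terms are finite because the mean photon number is finite. Keeping each photon with probability $\zeta/\eta$ maps $\bar P_\eta$ to $\bar P_\zeta$ and $Q_\eta$ to $Q_\zeta$. Data processing therefore gives
$$nR\le\mathbb E_X\big[D(P_\eta\|Q_\eta)-D(P_\zeta\|Q_\zeta)\big]+o(n).\tag{7}$$

From now on we fix the value of $X$. Define
$$\lambda_i=\frac1s\,\mathbb E[N_i-Y_{t,i}\mid\mathbf Y_t],\qquad \mu_i=\frac{\mathcal E+\kappa Y_{t,i}}{1+\kappa t}.$$
The next identity is the likelihood formula for counting processes, familiar from the Poisson channel [18], with transmissivity in the role of time.

**Lemma 1.**
$$D(P_\eta\|Q_\eta)-D(P_\zeta\|Q_\zeta)=\sum_i\int_\zeta^\eta\mathbb E\Big[\lambda_i\ln\frac{\lambda_i}{\mu_i}-\lambda_i+\mu_i\Big]dt .$$

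*Proof.* Write $P_t(\mathbf y)=T_t(\mathbf y)\prod_it^{y_i}/y_i!$, where
$$T_t(\mathbf y)=\mathbb E\prod_iN_i(N_i-1)\cdots(N_i-y_i+1)\,s^{N_i-y_i}.$$
Increasing $y_i$ by one multiplies $T_t$ by $\lambda_i$, and $\partial_t\ln T_t=-\sum_i\lambda_i$. The same relations hold for $Q_t$ with $\mu_i$. Hence the process $\ln(P_t/Q_t)(\mathbf Y_t)$ drifts at rate $\sum_i(\mu_i-\lambda_i)$. It jumps by $\ln(\lambda_i/\mu_i)$, evaluated just before the jump, when a photon of mode $i$ is counted.

Each uncounted photon is counted at rate $1/s$. The jumps of mode $i$ therefore have expected sum $\int\mathbb E[\lambda_i\ln(\lambda_i/\mu_i)]\,dt$. The negative part is integrable because $\lambda\ln(\mu/\lambda)\le\mu$. Taking expectations proves the identity. ∎

Fix a mode and drop its index, writing $N$, $Y$, $\lambda$, and $Z=N-Y$. Its reduced state is Gaussian with parameters $\alpha,\nu,m$, and $\mathbb E\lambda=a$. For $a>0$ define
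$$B=\frac1a\operatorname{av}\mathbb E\Big[\lambda\ln\frac{\lambda}{\mathcal E+\kappa Y}\Big],\qquad
\delta=\frac1a\operatorname{av}\mathbb E[\lambda;\,Y\ge1]=\frac1a\operatorname{av}\mathbb E\big[N(1-s^{N-1})\big].$$
Thus $\delta$ measures the fraction of photons that arrive in an already occupied mode.

We have $\ln(1+\kappa t)\le\kappa$ and $\mathbb E\mu\le\mathcal E+\kappa a$. The mode therefore contributes at most $(\eta-\zeta)[a(B-1+2\kappa)+\mathcal E]$ to Lemma 1, with the first term absent if $a=0$. By (7) and the energy constraint, a bound $B\le B^*$ with $B^*\ge1$, valid for every mode of every allowed state, implies
$$R\le(\eta-\zeta)\,\mathcal E\,(B^*+2/L).\tag{8}$$

### B. Multiphoton events

Let $F_2=\mathbb E[N(N-1)]$ and $F_3=\mathbb E[N(N-1)(N-2)]$. Wick's theorem gives
$$F_2=|\alpha^2+m|^2+4\nu|\alpha|^2+2\nu^2,\tag{9}$$
$$F_3=|\alpha^3+3\alpha m|^2+9\nu|\alpha^2+m|^2+18\nu^2|\alpha|^2+6\nu^3.\tag{10}$$

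We first dispose of modes that are not dim.

**Lemma 2.** *For each $a_0>0$ there is a $\delta_0>0$ such that $B\le(1-\delta_0)L+\ln L+O(1)$ whenever $a\ge a_0$ and $L\ge1$.*

*Proof.* By Jensen's inequality, we may replace $\lambda$ by $Z/s$ in the definition of $B$. Given $N=k\ge1$, we have $\mathbb E[(Z/s)\varphi(Y)]=k\,\mathbb E\varphi(Y')$ for any $\varphi$, where $Y'$ is binomial with parameters $k-1$ and $t$. Moreover, $Z\le k$, $\mathbb E[k/(Y'+1)]\le1/t$, and
$$\ln\frac1{\mathcal E+\kappa Y'}\le L\,\mathbb 1\{Y'=0\}+\ln\frac{2L}{Y'+1}.$$
Concavity of the logarithm now yields $B\le(1-\delta)L+\operatorname{av}\ln\frac{2L}{st}$.

It remains to bound $\delta$ from below. Since $1-s^{k-1}\ge t$ for $k\ge2$,
$$\delta\ge\frac\sigma2\Big(1-\frac{\Pr(N=1)}a\Big).$$
For $a\ge2$ this is at least $\sigma/4$. The parameters $(\alpha,\nu,m)$ with $a_0\le a\le2$ form a compact set, on which the right-hand side is continuous. It is also positive there, because $F_2>0$ by (9). ∎

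In the next two lemmas, $o(1)$ refers to $a\to0$ and is uniform in $n$ and in the state. The estimate $F_2\ge(4-o(1))a^3$ below is the known limit on Gaussian antibunching [10].

**Lemma 3.** *As $a\to0$,*
$$F_2/a=O(\delta),\qquad \delta\ge(\theta-o(1))\,a^2 .$$
*If $\nu\ge a^{3/2}$, then also $\delta\ge(\sigma-o(1))\,\nu$.*

*Proof.* By (9), $F_2\ge2a\nu$. Suppose that $F_2\le4a^3$. Then $\nu\le2a^2$ and $|m|\ge|\alpha|^2-2a^{3/2}=(1-o(1))a$. Hence $\nu\ge|m|^2/(1+\nu)\ge(1-o(1))a^2$, and $F_2\ge4\nu|\alpha|^2\ge(4-o(1))a^3$. So in all cases
$$F_2\ge(4-o(1))\,a^3.\tag{11}$$

The last three terms of (10) sum to at most $9\nu F_2$. For the first term,
$$|\alpha^3+3\alpha m|=|\alpha|\,|3(\alpha^2+m)-2\alpha^2|\le\sqrt a\,\big(3\sqrt{F_2}+2a\big).$$
Thus $F_3\le4a^3+12a^2\sqrt{F_2}+18aF_2$, and (11) gives $F_3\le4a^3+o(1)F_2$.

Bonferroni's inequality gives $1-s^{k-1}\ge(k-1)t-\binom{k-1}2t^2$. Therefore
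$$a\delta\ge\frac\sigma2F_2-\frac\omega6F_3\ge\Big(\frac\sigma2-o(1)\Big)F_2-\frac23\,\omega a^3.\tag{12}$$
By (11), the right-hand side is at least $(\theta/4-o(1))F_2$, which proves the first two claims. For the third, insert $F_2\ge2a\nu$ and $a^3\le a^{3/2}\nu$ into (12). ∎

### C. What the other modes can announce

The quantity $\lambda$ depends on the counts in all $n$ modes. The following lemma bounds this dependence using only the parameters of one mode. Roughly, only the fraction $f=\nu/a$ of its photons can be announced by other modes, and each of those with probability at most $t$. Define the convex function
$$\Phi(f)=\operatorname{av}\big[(1-tf)\ln(1-tf)-tf\ln s\big],\qquad 0\le f\le1 .$$

**Lemma 4.** *For any mode of any pure Gaussian state, as $a\to0$,*
$$\frac1a\operatorname{av}\mathbb E[\lambda\ln\lambda]\le\Big(1-\frac{\sigma f}2\Big)\ln a+\Phi(f)+\frac{F_2}a+o(1).$$

*Proof.* Fix $t\in[\zeta,\eta]$ with $t>0$. Send all modes through beam splitters of transmissivity $t$, and count the transmitted photons. Let $\langle\cdot\rangle_{\mathbf y}$ denote expectation in the state of the reflected light given $\mathbf Y_t=\mathbf y$. Averaging over $\mathbf y$ gives the unconditional expectation $\langle\cdot\rangle$.

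If $\hat e$ is the reflected part of our mode, then
$$\xi:=s\lambda=\mathbb E[Z\mid\mathbf Y_t]=\langle\hat e^\dagger\hat e\rangle_{\mathbf Y_t},\qquad \mathbb E\xi=sa .$$
We compare $\hat e$ with an operator whose conditional intensity fluctuates little.

*Step 1: the comparison operator.* Decomposing the state into squeezed vacua, we can write
$$\hat e=\beta+\sum_ju_j\hat d_j,\qquad \beta=\sqrt s\,\alpha,\qquad \sum_j|u_j|^2=1 .$$
The $\hat d_j$ are independent, centered Gaussian modes of the reflected light. They satisfy
$$\langle\hat d_j^\dagger\hat d_j\rangle=sn_j,\qquad\langle\hat d_j^2\rangle=s\sqrt{n_j(n_j+1)},\qquad \sum_j|u_j|^2n_j=\nu ,$$
where $n_j$ is the mean photon number of the $j$th squeezed vacuum. Put
$$\hat g=\beta+\hat g_0,\qquad \hat g_0=\sum_ju_j\,\frac{s\sqrt{n_j(n_j+1)}}{1+sn_j}\,\hat d_j^\dagger .$$
Direct computation gives
$$\langle\hat g^\dagger\hat e\rangle=\langle\hat g^\dagger\hat g\rangle=w:=|\beta|^2+\sum_j|u_j|^2\,\frac{s^2n_j(n_j+1)}{1+sn_j}.$$
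Let $w_0=|\beta|^2+s^2\nu=sa(1-tf)$ and $h=\langle\hat g_0\hat g_0^\dagger\rangle$. Then
$$w-w_0=t\sum_j|u_j|^2\frac{s^2n_j^2}{1+sn_j},\qquad h=\sum_j|u_j|^2\frac{s^2n_j^2}{1+sn_j}\cdot\frac{s(n_j+1)}{1+sn_j}.$$
Since $s(n_j+1)\le1+sn_j$, we obtain
$$s^2a\le w_0\le w\le sa,\qquad w-w_0\ge th.\tag{13}$$

*Step 2: its fluctuations.* Let $G=\langle\hat g^\dagger\hat g\rangle_{\mathbf Y_t}$, so that $\mathbb EG=w$. The Cauchy–Schwarz inequality in each conditional state gives
$$\mathbb E\sqrt{\xi G}\ge|\langle\hat g^\dagger\hat e\rangle|=w.\tag{14}$$

Let $H=\langle\hat g_0\hat g_0^\dagger\rangle_{\mathbf Y_t}$ and $w'=\langle\hat g_0^\dagger\hat g_0\rangle=w-|\beta|^2$. The commutator $[\hat g_0^\dagger,\hat g_0]$ is a nonnegative scalar. Hence $h\le w'$, and
$$G=\text{constant}+2\operatorname{Re}\big(\bar\beta\langle\hat g_0\rangle_{\mathbf Y_t}\big)+H,\qquad |\langle\hat g_0\rangle_{\mathbf Y_t}|^2\le H .$$
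By Jensen's inequality, Wick's theorem, and $|\langle\hat g_0^2\rangle|^2\le hw'$,
$$\mathbb EH^2\le\langle(\hat g_0\hat g_0^\dagger)^2\rangle=h^2+hw'+|\langle\hat g_0^2\rangle|^2\le3hw' .$$
Consequently $\operatorname{Var}G\le h\,(2|\beta|+\sqrt{3w'})^2\le7hw$. In particular,
$$\mathbb EG^2\le8w^2,\qquad \mathbb E(\sqrt G-\sqrt w)^2\le\frac{\operatorname{Var}G}{w}\le7h.\tag{15}$$

*Step 3: removing the announced photons.* Put $\Lambda=\ln(1/a)$, $A=\{\xi>\Lambda^8w\}$, and $\xi'=\xi\,\mathbb 1_{A^c}$. By Jensen's inequality, $\xi\ln\xi\le\mathbb E[Z(Z-1)\mid\mathbf Y_t]$. The right-hand side is nonnegative, so
$$\mathbb E[\xi\ln\xi;A]\le s^2F_2.\tag{16}$$
Markov's inequality gives $\Pr(A)\le a/(\Lambda^8w)$. Hölder's inequality, (13), and (15) then give
$$\mathbb E[\sqrt{\xi G};A]\le(\mathbb E\xi)^{1/2}(\mathbb EG^2)^{1/4}\Pr(A)^{1/4}\le\epsilon:=2a\Lambda^{-2}.$$
Combining this with (14),
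$$0\le\mathbb E(\sqrt{\xi'}-\sqrt G)^2\le d:=\mathbb E\xi'-w+2\epsilon .$$
By (15), it follows that
$$\mathbb E(\sqrt{\xi'}-\sqrt w)^2\le2d+14h.\tag{17}$$

*Step 4: the remaining photons.* For $u\ge0$,
$$2u^2\ln u-u^2+1\le\big(3+\max\{0,\ln u^2\}\big)(u-1)^2 .$$
For $u\le1$ this follows from $\ln u\le u-1$. For $u\ge1$, write $u^2\ln u=(u-1)^2\ln u+(2u-1)\ln u$ and apply that inequality to the second term.

Take $u^2=\xi'/w\le\Lambda^8$ and put $\Gamma=3+8\ln\Lambda$. Using (17), we obtain
$$\mathbb E[\xi'\ln\xi']\le w\ln w+(d-2\epsilon)(1+\ln w)+\Gamma(2d+14h).$$
For small $a$, the coefficient of $d$ is at most $1-\Lambda+2\Gamma<0$. Since $d\ge0$, that term can be dropped.

By (13) and $s\ge1-\eta$, we have $-2\epsilon(1+\ln w)\le O(a/\Lambda)$. By convexity and (13),
$$w\ln w\le w_0\ln w_0+(w-w_0)(1+\ln w)\le w_0\ln w_0-th(\Lambda-1).$$
Adding (16) and using $h\le a$, we arrive at
$$\mathbb E[\xi\ln\xi]\le w_0\ln w_0+s^2F_2+O(a/\Lambda)+a\max\{0,\,14\Gamma-t(\Lambda-1)\}.$$
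The average over $t$ of the last term is $O(a\Gamma^2/\Lambda)=o(a)$. Finally, substitute $\mathbb E[\lambda\ln\lambda]=s^{-1}\mathbb E[\xi\ln\xi]-a\ln s$ and $w_0=sa(1-tf)$, and average over $t$. ∎

### D. Completing the proof

We first choose a small $a_0$ and then let $\mathcal E\downarrow0$. By Lemma 2, modes with $a\ge a_0$ eventually satisfy $B\le L-2\ln L$. For modes with $a<a_0$, the $o(1)$ terms below can be made arbitrarily small by the choice of $a_0$, uniformly in $\mathcal E$.

The function $-\ln(\mathcal E+\kappa Y)$ equals $L$ on $\{Y=0\}$ and is at most $\ln L$ elsewhere. Hence
$$B\le L-(L-\ln L)\,\delta+\frac1a\operatorname{av}\mathbb E[\lambda\ln\lambda].\tag{18}$$
By Lemmas 3 and 4, there is a constant $C$ such that, with $L'=L-\ln L-C$,
$$B\le L-L'\delta+\Big(1-\frac{\sigma f}2\Big)\ln a+\Phi(f)+o(1).\tag{19}$$
We use the inequality $\frac12\ln x-cx\le-\frac12\ln(2ec)$, valid for $x,c>0$.

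*Case $f\le\sqrt a$.* Here $f\ln a$ and $\Phi(f)$ are $o(1)$. Taking $x=a^2$ and using Lemma 3,
$$B\le L-\tfrac12\ln L'+c_1+o(1).\tag{20}$$

*Case $f>\sqrt a$.* Write $(1-\sigma f/2)\ln a=\frac12\ln\nu+\Psi(f)$, where
$$\Psi(f)=\frac{1-\sigma f}2\ln a-\frac12\ln f .$$
Taking $x=\nu$ and using the last claim of Lemma 3,
$$B\le L-\tfrac12\ln(2e\sigma L')+\Psi(f)+\Phi(f)+o(1).$$
The function $\Psi+\Phi$ is convex in $f$, so its maximum on $[\sqrt a,1]$ is at an endpoint. At $f=\sqrt a$ it equals $\frac14\ln a+o(1)$, which tends to $-\infty$. At $f=1$ it equals $\frac{1-\sigma}2\ln a+\Phi(1)$.

If $\sigma<1$, this too tends to $-\infty$, so (20) holds in this case as well. If $\sigma=1$, integration by parts gives
$$\Phi(1)=\frac1{\eta-\zeta}\int_\zeta^\eta(2s-1)\ln s\,ds=\frac12-\frac{\eta\zeta}{\eta-\zeta}\ln\frac\eta\zeta ,$$
and hence $B\le L-\frac12\ln L'+c_2+o(1)$.

Since $L'/L\to1$, and $c_2>c_1$ when $\sigma=1$, (8) proves the upper bounds on $C_{\rm G}$.

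*Product states.* Now $\lambda$ depends only on the mode's own count $Y$. On $\{Y=0\}$ we have $\lambda\le a/\Pr(Y=0)\le a/(1-a)$. On $\{Y\ge1\}$,
$$\lambda\ln\frac\lambda{\mathcal E+\kappa Y}\le\lambda\ln\frac Ls+\frac1s\,\mathbb E[Z(Z-1)\mid Y].$$
Put $a'=\max\{a,L^{-2}\}$. Using $F_2/a=O(\delta)$, we obtain, for a constant $C'$,
$$\begin{aligned}B&\le(1-\delta)(L+\ln a')+\delta(\ln L+C')+o(1)\\&\le L+\ln a'-(L-3\ln L-C')\,\delta+o(1).\end{aligned}$$
If $a'=a$, Lemma 3 gives (20) with $L-3\ln L-C'$ in place of $L'$. Otherwise $B\le L-2\ln L+o(1)$. By (8), this proves the upper bound in (1). Together with Section IV, the theorem follows. ∎

*The benchmark (3).* For coherent states, $\lambda=a$ and $\delta=(\sigma/2-o(1))a$. Lemma 2 and (18) then give $B\le L-\ln L+O(1)$. Conversely, (5) with $p(t)=1-e^{-ta}$ and $a\sim1/L$ attains (3).

## VII. Concluding Remarks

With noiseless photon counting at low photon flow, Gaussian light removes half of the second-order loss of laser light and no more. Replacing the laser pulse in a PPM and Reed-Solomon scheme by an antibunched one already gives the optimal second-order term. Entanglement between channel uses improves the third-order term exactly when Eve collects all the lost light.

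The limit is approached slowly. For $\eta=0.8$, $\zeta=0.2$, and $\mathcal E=10^{-6}$, formulas (5) and (6) give the following secret rates.

| Input | Nats per transmitted photon |
|---|---|
| Phase-randomized laser pulses, $a=0.17$ | about 6.6 |
| Scheme 1, $\gamma^2=0.17$ | about 6.9 |
| Scheme 2, $a=0.05$ | about 7.1 |
| Unrestricted capacity | about 8.7 |

The upper bound on $C_{\rm G}$ also holds if Bob applies a fixed passive interferometer to the $n$ modes before counting. Such an interferometer commutes with the loss and preserves Gaussianity and energy, and Eve can apply it too. The bound does not cover transmitters that herald non-Gaussian states, or receivers that use local oscillators or squeezers.

Two questions remain open. We have used a general wiretap code for Scheme 2, and it would be useful to have an algebraic code for the pairing. We also do not know how dark counts change the constants $c_1$ and $c_2$.
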